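\documentclass[11pt]{article}
\usepackage{parskip,fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Tape}{{\sf Tape}}
\newcommand{\Tree}{{\sf Tree}}
\newcommand{\Add}{{\sf Add}}
\newcommand{\pair}{{\sf pair}}
\newcommand{\enc}{{\sf enc}}
\newcommand{\Hard}{\textsf{kPC-Hard}}

\title{Logspace Pseudorandom Functions From $k$-Partite Planted Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A logspace reduction has no room to store its coins. Mardia \cite{Mar21} showed that a reduction from secret leakage planted clique can read its coins off the input instead. The random tape obtained in this way is never longer than the input.
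\begin{quote}
\textit{Does planted clique hardness let one fixed logspace machine turn polynomially many random bits into an exponentially long tape that looks random wherever it is read?}
\end{quote}
We show that the $k$-partite planted clique conjecture does. We construct a pseudorandom function computable in logarithmic space. It is secure against logspace observers under the logspace form of the conjecture, and against polynomial time observers under the usual form. In both cases, hardness for cliques of size $n^{\epsilon}$ is enough, however small $\epsilon>0$ is. As a consequence, the conjecture implies that deterministic finite automata cannot be PAC learned, even weakly and improperly. The construction has two steps.
\begin{enumerate}
\item A hidden $k$-partite clique gives a pseudorandom generator in which each output word depends on only polylogarithmically many input words. We make its distinguishing advantage negligible by adapting the amplification techniques of \cite{HS24,NR25}.
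\item We iterate this generator along a tree \cite{GGM86}. Evaluating a leaf directly needs more memory states than the tree has leaves, because the clique lies below the detection threshold. The tree evaluation technique of \cite{CM24} removes this cost.
\end{enumerate}
\end{abstract}

\section{Introduction}

Reductions from the planted clique problem explain statistical-computational gaps in many inference tasks. Brennan and Bresler \cite{BB20} extended their reach by allowing some information about the location of the clique to leak. Their basic example is the $k$-partite problem, in which the vertices are split into $k$ known parts and the clique has one vertex in each.

Mardia \cite{Mar21} asked whether such reductions survive when efficiency means logarithmic space. The difficulty is randomness. A logspace reduction recomputes each output bit whenever that bit is needed, so it has to see the same coins many times. In \cite{Mar21} these multiple access coins are harvested from parts of the input that the clique avoids. Stronger leakage assumptions give more coins, and arbitrary polynomial amounts are obtained from hypergraphs of larger and larger uniformity.

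The most one could ask for is a tape that never runs out. This would be a single logspace machine which, given a random key of polynomial length and an $n$-bit address, returns the bit stored at that address. No efficient observer should be able to tell the resulting $2^n$ bits from random ones by probing them. Such an object is a pseudorandom function computable in logspace.
\begin{quote}\centering
\textit{Does the hardness of a planted clique problem give pseudorandom functions in logspace?}
\end{quote}
The order of quantifiers matters. The space used by the machine is fixed first, and the observer may then use any larger multiple of $\log n$ and any polynomial number of probes. There are three reasons to want this.
\begin{enumerate}
\item It gives one source of multiple access randomness whose cost does not depend on how many bits are drawn from it.
\item It connects planted clique to a classical learning problem. With the key fixed, a logspace machine can be simulated by a small finite automaton \cite{PW90}. To fool every polynomial time learner, the size of this automaton must not grow with the number of examples the learner asks for.
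\item Planted clique is known to give one-way functions \cite{JP00}, and hence pseudorandom functions \cite{HILL99,GGM86}, but these generic constructions use polynomial memory. The known constructions in logspace rest on quite different assumptions (see Section~\ref{sec:related}).
\end{enumerate}

\section{Our Results and Techniques}

We answer the question for the $k$-partite problem.

\noindent\fbox{\parbox{0.98\textwidth}{If $k$-partite planted clique is hard for logspace (respectively polynomial time), there is a pseudorandom function computable in logspace and secure against logspace (respectively polynomial time). Under the same assumption, such algorithms cannot distinguish examples labelled by a finite automaton from examples labelled by coin flips.}}

The formal statements are Theorems~\ref{thm:prf} and~\ref{thm:dfa}. For automata with $S$ states, $O(S\log S)$ examples suffice information theoretically, while no polynomial number suffices for an efficient algorithm. Theorem~\ref{thm:bp} gives two further consequences for branching programs: they cannot be learned from membership queries under the uniform distribution, and they have no natural exponential lower bounds. To our knowledge, none of these conclusions was previously known under a planted clique assumption.

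We need less than the full conjectures of \cite{BB20,Mar21}. It is enough that \emph{deterministic} algorithms fail, for cliques whose size is an arbitrarily small power of the number of vertices (Assumption~\ref{ass:hard}). The rest of this section outlines the proof.

\subsection{A hidden clique is a local generator}

Consider a $k$-partite graph with parts of size $L=2^b$. A choice of one vertex per part is a list $x=(x_1,\dots,x_k)$ of $b$-bit words. Record the edges between parts $i$ and $j$ in a function $T_{ij}$ of two words, and let $T[x]$ be the list of the $\binom k2$ bits $T_{ij}(x_i,x_j)$.

Start from a planted instance. For each pair of parts, toss a coin and complement all edges between them if it lands heads. The resulting graph $T$ is uniformly random, and the coins can be read off as $T[x]$. If we start from a null instance, the coins are independent of $T$. So $(T,T[x])$ looks uniform, although $T[x]$ has $\binom k2$ bits and $x$ has only $kb$. This is a partite form of the planted random subgraph problem of \cite{ABIKN23}.

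\textbf{What is missing:} The conjecture bounds the advantage only by $o(1)$. We want to reuse $T$ for any polynomial number of seeds $x$, which requires negligible advantage.

\subsection{Parities and harvested randomness: negligible advantage}

Our generator $g_T(x)$ outputs parities of disjoint groups of $b$ bits of $T[x]$.
\begin{quote}
(Lemma~\ref{lem:boot}, Informal) If $k$-partite planted clique is hard, no efficient test distinguishes $(T,g_T(x))$ from uniform with inverse polynomial advantage.
\end{quote}
Because of the parities, a test for $g_T$ yields a function of a graph that has no Fourier weight in low degree. We average this function over random pieces of a larger instance. Under the null distribution the average is negligible. Under the planted distribution it is close to a constant degree polynomial with noticeable mean, so it is noticeable with constant probability. This follows the strategy of \cite{NR25}.

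The averaging needs multiple access coins, which we harvest from the input as in \cite{Mar21}. At first this handles only tests that use a limited number of coins themselves. We then use $g_T$ to generate the coins of the test, and each repetition of this step raises the limit to a higher power.

\subsection{An obstacle to evaluating the tree: the detection threshold}

The output of $g_T$ consists of $w=\sqrt{k}$ new seeds. Following \cite{GGM86}, we put a seed at the root of a $w$-ary tree and apply $g_T$ at every node. To serve all polynomial observers, the depth $j$ must be superconstant.

A word at one level depends on at most $2b^2$ words at the previous level, so we can compute it recursively. But the recursion keeps a $b$-bit word at every level, and so has at least $L^j$ memory states. The tree has only $w^j$ leaves. Tuning the parameters does not help, since the expansion of a seed is at most $k$, and planted clique is hard only when $k$ is smaller than the part size.

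\subsection{Sharing registers between levels: a tape in logspace}

Cook and Mertz \cite{CM24} showed how all levels of such a recursion can share three registers. In our setting, the remaining cost of a level is logarithmic in the number of words read by an output word.
\begin{quote}
(Lemma~\ref{lem:eval}, Informal) A bit at depth $j$ can be computed in space $O(b+j\log b)$.
\end{quote}
We will have $b=\Theta(\log w)$. Each level then multiplies the length of the tape by $w$ and costs only $O(\log\log w)$ bits of memory. Thus depth $b/\log b$ fits in logspace. Hashing the address then gives a tape of exponential length.

\subsection{Future outlook and further discussion}

\begin{enumerate}
\item We do not know how to start from the ordinary planted clique conjecture. The partite promise is what makes the complemented graph $T$ independent of $x$. Two clique vertices in one part would leave a trace of $x$ in $T$, and then $T$ could not be reused.
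\item We do not know whether our function can be computed in logarithmic depth. This would extend the hardness of learning from automata to Boolean formulas.
\item Our hard distribution for automata repeats one random string many times. Hardness under the uniform distribution is known from local pseudorandom generators \cite{DV21}, and we leave open whether it follows from planted clique.
\end{enumerate}

\section{Related Work}\label{sec:related}

\textbf{Multiple access randomness:} The difference between read-once and multiple access coins was studied by Nisan \cite{Nis93}. Using the input as randomness goes back to \cite{GW02}. The closest work is \cite{Mar21}, from which we take the harvesting scheme and the use of the self-reducibility of the $k$-partite problem. That paper also uses one planted graph as a pseudorandom tape for another. The logspace generator of \cite{KvM02} is based on worst-case circuit lower bounds, and its space grows with the size of the observer.

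\textbf{Cryptography and amplification for planted clique:} Besides one-way functions \cite{JP00}, planted graph assumptions have been used for secret sharing and secure computation \cite{ABIKN23,BJRZ24} and, with a second assumption, for public-key encryption \cite{GHJS25}. Our generator is a large alphabet relative of Goldreich's \cite{Gol00}, in the spirit of the block-wise local generators of \cite{LT17}. The random map in Lemma~\ref{lem:smooth} combines partite versions of the shrinking and embedding reductions of Hirahara and Shimizu \cite{HS24}. Nagda and Raghavendra \cite{NR25} used Fourier decay and hypercontractivity to obtain, for each constant $c$, a planted distribution against which polynomial time tests have advantage $n^{-c}$. Lemma~\ref{lem:base} adapts their method.

\textbf{Pseudorandom functions of low complexity:} Constructions in logarithmic depth are known from number theory \cite{NR04}, lattices \cite{BPR12}, and a variant of Goldreich's assumption \cite{AR16}. Ding, Jain and Komargodski \cite{DJK26} recently gave a depth-preserving transformation from synthesizers to pseudorandom functions, and instantiated it from LWE, LPN and CDH. A synthesizer must remain secure on grids of every polynomial size. Our generator has only a fixed polynomial expansion, so their transformation does not apply to it. Our evaluation algorithm is the procedure of \cite{CM24}, in its low degree extension form (see also \cite{Gol24}).

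\textbf{Hardness of learning automata:} Improper learning of automata is known to be hard under number theoretic assumptions \cite{KV94}, the hardness of refuting random SAT formulas \cite{DSS16}, and the security of local pseudorandom generators \cite{DV21}. Our contribution is to derive it from planted clique. The passage from logspace to automata is due to Pitt and Warmuth \cite{PW90}, and the passage from pseudorandom functions to natural proofs is due to Razborov and Rudich \cite{RR97}.

\section{Technical Preliminaries}

Logarithms are in base $2$. We write $U_m$ for a uniform $m$-bit string, or $U$ when the length is clear. For a set $E$ of coordinates, $\chi_E(x)=(-1)^{\sum_{i\in E}x_i}$ and $\widehat f(E)=\E[f\chi_E]$.

We treat two settings at once. In the \emph{space setting}, \emph{efficient} means deterministic logspace. In the \emph{time setting}, it means deterministic polynomial time. Both notions are closed under composition. Random bits are always supplied as part of the input, so they can be read repeatedly.

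\begin{definition}[$k$-partite planted clique detection: ${\sf kPC_D}(\ell\cdot k,k)$]\ \\
The input is a graph whose vertices are divided into $k$ known parts of size $\ell$. Under the null distribution, all edges are present independently with probability $1/2$. Under the planted distribution, we also choose one uniform vertex from each part and join all the chosen vertices. The \emph{advantage} of an algorithm is the absolute difference of its acceptance probabilities under the two distributions.
\end{definition}

\begin{assumption}[$\Hard(a)$, for an integer $a\ge 11$]\label{ass:hard}\ \\
Every efficient algorithm has advantage $o(1)$ on ${\sf kPC_D}$ with $w^{10}+1$ parts of size $w^a$, as $w\to\infty$ through powers of two.
\end{assumption}

The conjecture {\sf kPC-Conj-Space} of \cite{Mar21} states that randomized logspace algorithms have advantage $o(1)$ whenever $k=O(\ell^{1-\delta})$ for a constant $\delta>0$. It implies $\Hard(a)$ in the space setting for every $a\ge11$. The $k$-partite conjecture of \cite{BB20} does the same in the time setting. We need only one value of $a$. In terms of the total number $N$ of vertices, the clique then has size about $N^{10/(a+10)}$.

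Fix $a$ from now on. Throughout, $w$ is a sufficiently large power of two, and
\[
\ell=w^a,\qquad K=w^{10},\qquad k=w^2,\qquad L=\ell w,\qquad b=\log L,\qquad e=2a+7.
\]
Note that $w^e=L^2w^5$.

\begin{definition}[Indistinguishability with side randomness]\ \\
A \emph{test} is an efficient algorithm $D$ that receives $1^w$, an advice string of length $O(\log w)$, a sample, and a side string. Let $X=(X_w)$ and $Y=(Y_w)$ be random strings of length $\poly(w)$. We write $X\approx_\sigma Y$ if, for every test and every sequence of advice strings,
\[
\left|\Prob\big(D(X_w,U_{\lfloor w^\sigma\rfloor})=1\big)-\Prob\big(D(Y_w,U_{\lfloor w^\sigma\rfloor})=1\big)\right|=w^{-\omega(1)}.
\]
We write $X\approx Y$ if this holds for every constant $\sigma$.
\end{definition}

\begin{definition}[Observer]\ \\
An \emph{observer} is an efficient algorithm that receives $1^n$, $O(\log n)$ bits of advice, $\poly(n)$ uniform random bits, and an oracle for a function $\bits^n\to\bits$. In the space setting, queries are written on a write-only tape that is erased after each answer.
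\end{definition}

Observers include all multiple access randomized logspace oracle algorithms in the space setting, and all randomized polynomial time oracle algorithms in the time setting.

\section{A Local Generator from $k$-Partite Planted Clique}

\subsection{The generator}

A \emph{word} is an element of $\bits^b$, and a \emph{block} is a list of $k$ words. A \emph{table} is a family $T=(T_{ij})_{1\le i<j\le k}$ of functions $T_{ij}:\bits^b\times\bits^b\to\bits$. It has at most $L^2w^4=w^{e-1}$ entries. For a block $x$, let $T[x]=(T_{ij}(x_i,x_j))_{i<j}$. For $y\in\bits^{\binom k2}$, let $T\oplus y$ be the table with entries $T_{ij}(u,v)\oplus y_{ij}$.

Since $wkb^2\le\binom k2$, matching lexicographic ranks gives a logspace computable injection
\[
\pair:[w]\times[k]\times[b]\times[b]\to\{(i,j):1\le i<j\le k\}.
\]

\begin{definition}[The generator $g_T$]\label{def:g}\ \\
Define the linear map $\Lambda:\bits^{\binom k2}\to\bits^{wkb}$ by
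\[
(\Lambda y)_{d,r,\beta}=\bigoplus_{\gamma\in[b]}y_{\pair(d,r,\beta,\gamma)},
\]
and let $g_T(x)=\Lambda T[x]$. We view the output as $w$ blocks $g_T^1(x),\dots,g_T^w(x)$. Coordinate $(d,r,\beta)$ is bit $\beta$ of word $r$ of block $d$.
\end{definition}

\subsection{Averaging over pieces of a larger instance}

An \emph{instance} is a family $A=(A_{pq})_{1\le p<q\le K}$ of functions $\bits^{\log\ell}\times\bits^{\log\ell}\to\bits$. We regard the entry $A_{pq}(u,v)$ as an edge slot joining the vertices $(p,u)$ and $(q,v)$. For a set $E$ of entries, $V(E)$ is the set of their endpoints, so $|V(E)|\ge\sqrt{|E|}$.

A \emph{null} instance is uniform. An instance is \emph{planted at} $X=(X_1,\dots,X_K)$ if all entries $A_{pq}(X_p,X_q)$ are $0$ and the remaining \emph{free} entries are independent and uniform. Tables planted at a block $x$ are defined in the same way.

We map instances to tables by a random map $\varphi$. Divide $[K]$ into $k$ consecutive intervals of length $w^8$. Independently for each $i\in[k]$, choose uniformly a part $p_i$ in the $i$th interval, a shift $s_i\in\bits^{\log\ell}$, and a labelling $\lambda_i:\bits^{\log\ell}\to\bits^{\log w}$. These define an injection
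\[
\psi_i(u)=(u\oplus s_i,\lambda_i(u))\in\bits^b.
\]
Choose also a uniform table $Z$. The table $\varphi(A)$ is obtained by overwriting each entry $Z_{ij}(\psi_i(u),\psi_j(v))$ with $A_{p_ip_j}(u,v)$. Any entry of $\varphi(A)$ is computable in logspace from $A$ and these choices.

If $A$ is planted at a fixed $X$, then $\varphi(A)$ is a table planted at the block $(\psi_i(X_{p_i}))_i$. This block is uniformly distributed.

\begin{lemma}[Averaging damps high degrees]\label{lem:smooth}\ \\
Let $f$ map tables to $[-1,1]$, and let $F(A)=\E_\varphi f(\varphi(A))$.
\begin{enumerate}
\item For any $X$, let $F_X$ denote $F$ as a function of the free entries of an instance planted at $X$. Then $\sum_E w^{|V(E)|}\widehat{F_X}(E)^2\le1$.
\item If $\widehat f(E)=0$ whenever $|E|<b$, then $\E F(A)^2\le w^{-\sqrt b}$ for a null instance $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $X$. Let $\theta$ consist of the parts $p_i$, the shifts $s_i$, and the labels $\lambda_i(X_{p_i})$. It determines the block at which $\varphi(A)$ is planted. Let $f_\theta$ be $f$ with the planted entries for this block set to $0$, and let $F_\theta(A)=\E[f(\varphi(A))\mid\theta]$, viewed as a function of the free entries.

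Expand $f_\theta$ in characters. Averaging over $Z$ removes every character that contains an entry which is not overwritten. The other characters are indexed by the images $\psi(E)$ of sets $E$ of free entries inside the selected parts. Hence $\widehat{F_\theta}(E)=0$ unless $E$ lies inside the selected parts, in which case
\begin{equation}\label{eq:coef}
\widehat{F_\theta}(E)=\E\big[\widehat{f_\theta}(\psi(E))\mid\theta\big].
\end{equation}
Let $\nu(E)$ be the number of vertices of $V(E)$ that are not of the form $(p,X_p)$. Given $\theta$, the set $\psi(E)$ is uniform on a family of $w^{\nu(E)}$ distinct sets, one for each labelling of these vertices. The families for different $E$ are disjoint, since erasing the labels and undoing the shifts recovers $E$. Jensen's inequality and Parseval's identity therefore give
\begin{equation}\label{eq:theta}
\sum_E w^{\nu(E)}\widehat{F_\theta}(E)^2\le\sum_{E'}\widehat{f_\theta}(E')^2\le1 .
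\end{equation}
Suppose $E$ touches $\mu(E)$ parts. They are all selected with probability at most $w^{-\mu(E)}$. Since $F_X=\E_\theta F_\theta$, the Cauchy--Schwarz inequality gives
\[
\widehat{F_X}(E)^2\le w^{-\mu(E)}\,\E_\theta\widehat{F_\theta}(E)^2.
\]
Each part has one planted vertex, so $|V(E)|\le\mu(E)+\nu(E)$. The first claim now follows from \eqref{eq:theta}.

For a null instance, repeat the argument with $\theta$ consisting only of the parts and shifts, with $f_\theta=f$, and with $\nu(E)=|V(E)|$. This gives $\sum_E w^{|V(E)|}\widehat F(E)^2\le1$. By \eqref{eq:coef}, $\widehat F(E)=0$ when $|E|<b$. Every other $E$ has $|V(E)|\ge\sqrt b$, which proves the second claim.
\end{proof}

\subsection{Tests with a limited amount of side randomness}

\begin{lemma}[Negligible advantage from harvested randomness]\label{lem:base}\ \\
Let $T$ be a uniform table and $x$ an independent uniform block. If $\Hard(a)$ holds, then $(T,g_T(x))\approx_{e+1}(T,U)$.
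\end{lemma}

\begin{proof}
Suppose not. Then there are a test $D$ and a positive integer $c$ such that, for infinitely many $w$, some advice string $\alpha^*$ of length at most $c\log w$ gives $D$ advantage at least $\epsilon=w^{-c}$. For each of the at most $2w^c$ strings $\alpha$ of length at most $c\log w$, define
\[
\Delta_\alpha(T,z)=\E_{\rho,z'}\big[D_\alpha(T,z,\rho)-D_\alpha(T,z',\rho)\big],\qquad
f_\alpha(B)=\E_y\,\Delta_\alpha(B\oplus y,\Lambda y).
\]
Here $B$ is a table, and $y$, $z'$ and the side string $\rho$ are uniform. Let $F_\alpha$ be the average of $f_\alpha$ defined in Lemma~\ref{lem:smooth}.

\begin{itemize}
\item \textbf{Every $F_\alpha$ is small on null instances:} For each $T$, the function $\Delta_\alpha(T,\cdot)$ has mean zero. So $\Delta_\alpha$ is a linear combination of characters $\chi_E(T)\chi_J(z)$ with $J\ne\emptyset$. We have
\[
\chi_E(B\oplus y)\,\chi_J(\Lambda y)=\chi_E(B)\,\chi_{O(E)}(y)\,\chi_{I(J)}(y),
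\]
where $O(E)$ is the set of pairs $(i,j)$ in which $E$ has an odd number of entries, and $I(J)$ is the set of pairs used by the outputs in $J$. As $\pair$ is injective, $|I(J)|=b|J|\ge b$. The average over $y$ vanishes unless $O(E)=I(J)$, which forces $|E|\ge b$. Thus the second part of Lemma~\ref{lem:smooth} applies. By Markov's inequality and $b\to\infty$,
\[
\Prob\big(\exists\alpha:\ |F_\alpha(A)|\ge\epsilon/8\big)\le 2w^c\cdot64\epsilon^{-2}\cdot w^{-\sqrt b}=o(1).
\]

\item \textbf{$F_{\alpha^*}$ is often large on planted instances:} Let $B$ be a table planted at a uniform block $x$. Then $T=B\oplus y$ is uniform and independent of $x$, and $y=T[x]$. Hence $|\E f_{\alpha^*}(B)|$ is exactly the advantage of $D$. It follows that $|\E F_{\alpha^*}(A)|\ge\epsilon$ when $A$ is planted at any fixed $X$.

Let $d=(2c+1)^2$. As a function of the free entries, write $F_{\alpha^*}=P+Q$, where $P$ is the part of degree at most $d$. The first part of Lemma~\ref{lem:smooth} gives $\E Q^2\le w^{-\sqrt d}=\epsilon^2/w$. Since $|\E P|\ge\epsilon$, Lemma~\ref{lem:anti} and Markov's inequality give
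\[
\Prob\big(|F_{\alpha^*}(A)|\ge3\epsilon/8\big)\ge\Prob\big(|P|\ge\epsilon/2\big)-\Prob\big(|Q|\ge\epsilon/8\big)\ge\tfrac9{16}\,9^{-d}-\tfrac{64}{w}.
\]

\item \textbf{An efficient algorithm can estimate every $F_\alpha$:} The algorithm receives a graph with $K+1$ parts of size $\ell$. Let $A$ consist of the non-edge indicators between the first $K$ parts. This is a null or planted instance according to the distribution of the graph.

The number $F_\alpha(A)$ is the mean of an efficiently computable $\{-1,0,1\}$-valued function of $\alpha$, $A$ and a uniform string $(\varphi,y,z',\rho)$. This string has length at most $2w^{e+1}$. Apply Lemma~\ref{lem:sample} with $t=(3c+2)\log w$. Using $O(w^{e+1}\log w)$ random bits, we estimate all the $F_\alpha(A)$ with error less than $\epsilon/8$, except with probability $O(w^{-2})$.

We take these bits from the edges between the first $\ell/w$ vertices of the last part and the first $K$ parts. There are $K\ell^2/w=w^{e+2}$ of them. In the null case they are uniform and independent of $A$. In the planted case the same is true once we condition on the last clique vertex avoiding those $\ell/w$ vertices. This event has probability $1-1/w$ and is independent of $A$.
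\end{itemize}

The algorithm loops over $\alpha$ and accepts if some estimate exceeds $\epsilon/4$ in absolute value. It is deterministic and uses no advice. It accepts null graphs with probability $o(1)$. For infinitely many $w$, it accepts planted graphs with probability at least $\frac9{16}9^{-d}-o(1)$. This contradicts $\Hard(a)$.
\end{proof}

\subsection{Tests with any polynomial amount of side randomness}

\begin{lemma}[The generator can supply the coins of its own tests]\label{lem:boot}\ \\
If $\Hard(a)$ holds, then $(T,g_T(x))\approx(T,U)$.
\end{lemma}

\begin{proof}
Write $X_w=(T,g_T(x))$ and $Y_w=(T,U)$. Each is logspace computable from at most $w^e$ uniform bits. Let $m=L^2w^2$ and
\[
\Gamma_w(T,x^1,\dots,x^m)=\big(g_T(x^1),\dots,g_T(x^m)\big).
\]
This logspace computable map takes at most $2bw^{e-1}$ bits to $bw^e$ bits.

We claim that $\Gamma_w(U)\approx_e U$. Let the $i$th hybrid have its first $i$ components replaced by uniform strings. Given a sample $(T,z)$ and the advice $i$, we can put $z$ in component $i$, uniform strings before it, and outputs of $g_T$ after it. This produces hybrid $i-1$ from $X_w$ and hybrid $i$ from $Y_w$. Together with the side string of the test, it takes at most $bw^e+w^e\le w^{e+1}$ side bits. So the claim follows from Lemma~\ref{lem:base} and $m=\poly(w)$.

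Now suppose $X\approx_\sigma Y$ for some $\sigma\ge e+1$. We show that $X\approx_{\sigma'}Y$ for $\sigma'=\sigma e/(e-\frac12)$. Starting from Lemma~\ref{lem:base}, finitely many such steps exceed any given constant.

Let $v$ be the least power of two with $v^e\ge w^{\sigma'}$. Since $\sigma'>e$, the map $w\mapsto v$ is injective, and $w\le v\le2w^{\sigma'/e}$. Let $W$ consist of the first $\lfloor w^{\sigma'}\rfloor$ bits of an independent sample of $\Gamma_v(U)$, and let $U'$ be uniform of the same length. Consider the sequence
\[
(X_w,U'),\qquad(X_w,W),\qquad(Y_w,W),\qquad(Y_w,U').
\]
An algorithm distinguishing the first two gives a test for $\Gamma_v$. This test samples $X_w$ from its $v^e$ side bits, and receives $w$, $|W|$ and the original advice as advice. By the claim, its advantage is $v^{-\omega(1)}$. The same argument applies to the last two.

An algorithm distinguishing the middle two gives a test for $X_w$ against $Y_w$, which receives $v$ and $|W|$ as additional advice and computes $W$ from its side bits. The number of side bits it needs is
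\[
O(v^{e-1}\log v)=O\big(w^{\sigma(e-1)/(e-1/2)}\log w\big)=o(w^\sigma).
\]
So its advantage is also negligible.
\end{proof}

\section{A Pseudorandom Function in Logspace}

\subsection{Evaluating the tree}

\begin{definition}[The tree of blocks]\ \\
Given a table $T$, a block $x$ and a path $\pi\in[w]^j$, let $x^{(0)}=x$ and $x^{(d)}=g_T^{\pi_d}(x^{(d-1)})$ for $d\in[j]$. We define $\Tree_{T,x}(\pi)$ to be the first bit of $x^{(j)}$.
\end{definition}

\begin{lemma}[Each level costs $O(\log b)$ bits]\label{lem:eval}\ \\
Given multiple access to $T$, $x$ and $\pi\in[w]^j$, the bit $\Tree_{T,x}(\pi)$ can be computed deterministically in space $O(b+j\log b)$.
\end{lemma}

\begin{proof}
We use the register technique of \cite{CM24}.

Let $t=\lceil\log b\rceil+1$ and $m=\lceil b/t\rceil$. Let $\F$ be the field of order $2^{2t}$, represented by binary polynomials modulo an irreducible polynomial found by exhaustive search. Let $\mathbb B\subset\F$ consist of the polynomials of degree less than $t$. Padding a word with zeros and cutting it into pieces of length $t$ gives an injective $\F_2$-linear map $\enc:\bits^b\to\mathbb B^m$. For $u\in\bits^b$ and $y,y'\in\F^m$, put
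\[
\delta_u(y)=\prod_{s=1}^m\ \prod_{\zeta\in\mathbb B\setminus\{\enc(u)_s\}}\frac{y_s-\zeta}{\enc(u)_s-\zeta},
\qquad
\widetilde T_{ii'}(y,y')=\sum_{u,u'\in\bits^b}T_{ii'}(u,u')\,\delta_u(y)\,\delta_{u'}(y').
\]
Then $\widetilde T_{ii'}(\enc(u),\enc(u'))=T_{ii'}(u,u')$. The total degree of $\widetilde T_{ii'}$ is at most
\[
2m(2^t-1)\le2^t(2^t-1)<|\F|-1.
\]
It can be evaluated in space $O(b)$ by looping through the sum and the products.

Let $\mathbf 1_\beta$ be the word with a single $1$ in position $\beta$. By Definition~\ref{def:g} and the linearity of $\enc$,
\begin{equation}\label{eq:rec}
\enc\big(x^{(d)}_r\big)=\sum_{\beta,\gamma\in[b]}T_{ii'}\big(x^{(d-1)}_i,x^{(d-1)}_{i'}\big)\,\enc(\mathbf 1_\beta),
\qquad\text{where }(i,i')=\pair(\pi_d,r,\beta,\gamma).
\end{equation}

\begin{itemize}
\item \textbf{The procedure:} We keep three global registers with values in $\F^m$. For a register $R$, call the other two $R'$ and $R''$. The procedure $\Add(d,r,R)$ will add $\enc(x^{(d)}_r)$ to $R$ and leave $R'$ and $R''$ unchanged, whatever the three registers initially contain.

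If $d=0$, it reads $x_r$ from the input and adds its encoding to $R$. Otherwise it performs the following steps for each $\beta,\gamma\in[b]$ and each $\zeta\in\F\setminus\{0\}$, with $(i,i')$ as in \eqref{eq:rec}.
\begin{enumerate}
\item Multiply $R'$ and $R''$ by $\zeta$.
\item Call $\Add(d-1,i,R')$ and $\Add(d-1,i',R'')$.
\item Add $\widetilde T_{ii'}(R',R'')\,\enc(\mathbf 1_\beta)$ to $R$.
\item Repeat step 2, and then divide $R'$ and $R''$ by $\zeta$.
\end{enumerate}
The algorithm sets the registers to zero, calls $\Add(j,1,R)$, and reads the answer from $R$.

\item \textbf{The procedure is correct:} We use induction on $d$. Suppose $R'$ and $R''$ initially contain $y'$ and $y''$. Since $\F$ has characteristic two, step 4 restores these values in every iteration. For fixed $\beta$ and $\gamma$, the total multiple of $\enc(\mathbf 1_\beta)$ added to $R$ is
\[
\sum_{\zeta\neq0}\widetilde T_{ii'}\Big(\zeta y'+\enc\big(x^{(d-1)}_i\big),\ \zeta y''+\enc\big(x^{(d-1)}_{i'}\big)\Big)=T_{ii'}\big(x^{(d-1)}_i,x^{(d-1)}_{i'}\big),
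\]
by Lemma~\ref{lem:line}. Summing over $\beta$ and $\gamma$ gives \eqref{eq:rec}.

\item \textbf{The procedure uses little space:} The registers take $6mt=O(b)$ bits, and one global counter holds $d$. Each suspended call stores only $\beta$, $\gamma$, $\zeta$, the name of its target register, and its position in the program. This is $O(\log b)$ bits per level.

The word index $r$ has $\log k$ bits, so we do not store it with the call. Whenever it is needed, we recompute it by going through the stack. The outermost call has $r=1$. The index of each subsequent call is the first or second member of $\pair(\pi_d,r,\beta,\gamma)$, according to the stored program position. This computation and the evaluation of $\widetilde T_{ii'}$ use $O(b)$ bits of scratch space. Neither makes a recursive call, so all levels share the same scratch space.\qedhere
\end{itemize}
\end{proof}

\subsection{Security of the tape}

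\begin{lemma}[Trees of constant depth are pseudorandom]\label{lem:ggm}\ \\
Let $T$ and $x$ be uniform and independent, and let $j\ge1$ be a constant. If $\Hard(a)$ holds, then $(\Tree_{T,x}(\pi))_{\pi\in[w]^j}\approx U_{w^j}$.
\end{lemma}

\begin{proof}
This is the hybrid argument of \cite{GGM86}. List the internal nodes of the $w$-ary tree of depth $j$ in order of depth. In hybrid $i$, the root and the children of the first $i$ nodes receive independent uniform blocks. Every other block is computed from its parent using $g_T$. The hybrid outputs the first bit of each leaf. Hybrid $0$ is the distribution in the statement, and the last hybrid is uniform.

In hybrids $i-1$ and $i$, the block of the $i$th node is uniform, and it affects the output only through its children. Given $(T,z)$ and the advice $i$, we assign $z$ to these children and side bits to the children of earlier nodes. Each leaf is then obtained by at most $j$ applications of $g_T$, which takes logarithmic space. This produces hybrid $i-1$ from $(T,g_T(x))$ and hybrid $i$ from $(T,U)$. There are at most $w^j$ steps, so Lemma~\ref{lem:boot} completes the proof.
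\end{proof}

To enlarge the domain, we hash the address \cite{Lev87} and add up trees of increasing depth, as in \cite{BH12,DS15}.

\begin{definition}[The tape]\ \\
For a large enough address length $n$, let $w$ be the least power of two with $w\ge n$, and let $h=\lfloor b/\log b\rfloor$. A key $\kappa$ contains, for each $j\in[h]$, a table $T^j$, a block $x^j$, and a binary matrix $M^j$ with $j\log w$ rows and $n$ columns. Identifying $\bits^{j\log w}$ with $[w]^j$, we set
\[
\Tape_\kappa(z)=\bigoplus_{j=1}^h\Tree_{T^j,x^j}(M^jz),\qquad z\in\bits^n.
\]
\end{definition}

\begin{theorem}[A logspace pseudorandom function]\label{thm:prf}\ \\
The key $\kappa$ has $O(n^{2a+7})$ bits, and one deterministic algorithm computes $\Tape_\kappa(z)$ from $\kappa$ and $z$ in space $O(\log n)$.

Suppose $\Hard(a)$ holds in the space setting or in the time setting. Then every observer $\mathcal O$ in that setting satisfies
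\[
\left|\Prob_\kappa\big(\mathcal O^{\Tape_\kappa}=1\big)-\Prob_{\mathcal R}\big(\mathcal O^{\mathcal R}=1\big)\right|=n^{-\omega(1)},
\]
where $\kappa$ is a uniform key and $\mathcal R:\bits^n\to\bits$ is a uniformly random function.
\end{theorem}

\begin{proof}
The key has $O(hw^{e-1})=O(n^{2a+7})$ bits. Each bit of $M^jz$ is a parity that can be recomputed in logspace. We evaluate the $h$ trees one after another by Lemma~\ref{lem:eval}, in space $O(b+h\log b)=O(\log n)$.

Suppose that, for some positive integer $c$, the observer makes at most $n^c$ queries and has advantage at least $n^{-c}$ for infinitely many $n$. Let $j=3c+1$, which is at most $h$ for large $n$. Let $\Tape'$ be obtained from $\Tape_\kappa$ by replacing $\Tree_{T^j,x^j}$ with a uniformly random function $\tau:[w]^j\to\bits$.

\begin{itemize}
\item \textbf{$\mathcal O$ cannot distinguish $\Tape_\kappa$ from $\Tape'$:} Consider a test that receives $w^j$ bits and treats them as the values of the $j$th tree. It takes $n$ and the advice of $\mathcal O$ as advice. It uses side bits for the rest of the key and for the coins of $\mathcal O$, and simulates $\mathcal O$.

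This test is efficient. In the space setting, it saves the configuration of $\mathcal O$ after each oracle answer, and regenerates any bit of the next query by running $\mathcal O$ again from there. By Lemma~\ref{lem:ggm}, the advantage is $n^{-\omega(1)}$.

\item \textbf{$\mathcal O$ cannot distinguish $\Tape'$ from $\mathcal R$:} Fix everything except $\tau$ and $M^j$. Until two distinct queries have the same image under $M^j$, every new query to $\Tape'$ receives an independent uniform answer. So the two experiments can be coupled to agree until such a collision. With oracle $\mathcal R$ the queries are independent of $M^j$, and two distinct queries collide with probability $w^{-j}$. The advantage is therefore at most $n^{2c}w^{-j}\le n^{-c-1}$.
\end{itemize}
The two bounds add up to less than $n^{-c}$ for large $n$, a contradiction.
\end{proof}

\section{Hardness of Learning from $k$-Partite Planted Clique}

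In this section, an \emph{efficient randomized algorithm} is an efficient algorithm with multiple access to polynomially many random bits. A \emph{branching program} is an acyclic graph with a start node, in which each node either carries an output bit or reads one input bit and branches on it.

Fix a key and add a step counter to the algorithm of Theorem~\ref{thm:prf}. Its configurations then form a branching program for $\Tape_\kappa$ with at most $n^{c_0}$ nodes. The constant $c_0$ depends only on $a$.

\subsection{Deterministic finite automata}

There are at most $S^{2S}2^S$ automata with $S$ states over $\bits$ and a fixed start state. So, for large $S$, exhaustive search distinguishes examples labelled by an automaton from randomly labelled examples once it has $3S\log S$ of them.

\begin{theorem}[Hardness of learning automata]\label{thm:dfa}\ \\
Suppose $\Hard(a)$ holds in either setting. For all large $S$, there are a distribution $\mathcal D_S$ on $\bits^S$ and a distribution on deterministic finite automata $\mathcal M$ with at most $S$ states such that the following hold for every $m\le\poly(S)$.
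\begin{enumerate}
\item Given $m$ independent samples from $\mathcal D_S$, every efficient randomized algorithm has advantage $S^{-\omega(1)}$ in deciding whether they are labelled by $\mathcal M$ or by independent fair coins.
\item Given $m$ samples labelled by $\mathcal M$, every efficient randomized algorithm predicts the label of a fresh sample with probability at most $1/2+S^{-\omega(1)}$.
\end{enumerate}
In particular, under the $k$-partite planted clique conjecture of \cite{BB20}, automata are not weakly PAC learnable in polynomial time by any class of polynomial time evaluable hypotheses.
\end{theorem}

\begin{proof}
We use the repetition argument of \cite{PW90}. Let $n=\lfloor S^{1/(c_0+1)}\rfloor$. A sample from $\mathcal D_S$ consists of the first $S$ symbols of $zzz\cdots$, for a uniform $z\in\bits^n$.

Choose a uniform key $\kappa$. A state of $\mathcal M$ is a node of the branching program for $\Tape_\kappa$, together with the current position modulo $n$. If the node reads $z_i$ and the position is $i$, the automaton follows the edge given by the current symbol. Otherwise it stays at the same node. It accepts at output nodes labelled $1$.

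There are at most $n^{c_0+1}\le S$ states. Each copy of $z$ advances the program by at least one step until it reaches an output node, and a sample contains at least $n^{c_0}$ copies. Hence $\mathcal M$ gives the sample the label $\Tape_\kappa(z)$.

An observer with advice $(S,m)$ can draw $z_1,\dots,z_{m+1}$ from its random bits and label the corresponding samples using its oracle. With oracle $\Tape_\kappa$, the labels are those of $\mathcal M$. With oracle $\mathcal R$, they are independent fair coins unless two of the $z_i$ coincide, which has probability at most $(m+1)^22^{-n}$. For the first claim, the observer runs the distinguishing algorithm on the first $m$ samples. For the second, it runs the predictor and compares the prediction with the last label. Both claims follow from Theorem~\ref{thm:prf}.
\end{proof}

\subsection{Branching programs}

\begin{theorem}[Membership queries and natural proofs]\label{thm:bp}\ \\
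Suppose $\Hard(a)$ holds in either setting, and let $c,\epsilon>0$ be constants. No efficient randomized algorithm does either of the following for infinitely many input lengths.
\begin{enumerate}
\item For every $f:\bits^n\to\bits$ with a branching program of size $n^{c_0}$, predict $f(z)$ at a uniform point $z$ with probability $1/2+n^{-c}$, using queries to $f$ at points other than $z$.
\item Given the $2^m$-bit truth table of a function on $m$ bits, always reject if the function has a branching program of size $2^{\epsilon m}$, but accept a uniform truth table with probability at least $2^{-cm}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first claim, an observer runs the predictor and then checks its answer by querying $z$. It accepts with probability at least $1/2+n^{-c}$ on $\Tape_\kappa$, and with probability at most $1/2$ on $\mathcal R$.

For the second, let $n=\lfloor2^{\epsilon m/c_0}\rfloor$, so that $2^m\le\poly(n)$. An observer with advice $m$ runs the algorithm on the values of its oracle at the addresses $z0^{n-m}$, for $z\in\bits^m$. On $\Tape_\kappa$ this truth table has a branching program of size $n^{c_0}\le2^{\epsilon m}$, so the observer rejects. On $\mathcal R$ it accepts with probability at least $1/\poly(n)$.

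Both observers contradict Theorem~\ref{thm:prf}.
\end{proof}

\section{Auxiliary Lemmas}

The following facts are standard.

\begin{lemma}[Anticoncentration of low degree polynomials]\label{lem:anti}\ \\
If $P$ is a real polynomial of degree at most $d$ in independent uniform bits, then $\Prob(|P|\ge|\E P|/2)\ge\frac9{16}9^{-d}$.
\end{lemma}
\begin{proof}
We may assume $P\neq0$. Bonami's lemma \cite[Chapter 9]{OD14} states that $\E P^4\le9^d(\E P^2)^2$. The Paley--Zygmund inequality then gives $\Prob(P^2\ge\frac14\E P^2)\ge\frac9{16}9^{-d}$. Finally, $\E P^2\ge(\E P)^2$.
\end{proof}

\begin{lemma}[Estimating a mean with few random bits]\label{lem:sample}\ \\
Let $f:\bits^R\to[-1,1]$, and let $\xi_1,\dots,\xi_t\in\bits^R$ be independent and uniform. The average of $f(\bigoplus_{i\in I}\xi_i)$ over nonempty $I\subseteq[t]$ differs from $\E f$ by at least $\eta$ with probability at most $1/((2^t-1)\eta^2)$. Given multiple access to the $\xi_i$, any bit of any sample is computable in space $O(t+\log R)$.
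\end{lemma}
\begin{proof}
The $2^t-1$ samples are uniform and pairwise independent, so Chebyshev's inequality applies. Each bit of a sample is a parity of at most $t$ given bits.
\end{proof}

\begin{lemma}[Summing along a line]\label{lem:line}\ \\
Let $\F$ be a finite field of characteristic two, and let $p$ be a polynomial over $\F$ of total degree less than $|\F|-1$. Then $\sum_{\zeta\ne0}p(\zeta y+u)=p(u)$ for all vectors $y$ and $u$.
\end{lemma}
\begin{proof}
As a polynomial in $\zeta$, $p(\zeta y+u)$ has constant term $p(u)$ and degree less than $|\F|-1$. The sum $\sum_{\zeta\ne0}\zeta^i$ is $0$ for $0<i<|\F|-1$. For $i=0$ it is $|\F|-1$, which equals $1$ in $\F$.
\end{proof}

\end{document}
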